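# Global Convergence of Ensemble Kalman Inversion with Batch Subsampling for Generic Small-Noise Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman inversion (EKI) is a derivative-free method for inverse problems that can collapse onto a spurious local minimiser. We show that batch subsampling, in which each particle uses its own randomly changing subset of the data, can remove this defect. We study continuous-time Tikhonov-regularised EKI in dimension $d\ge2$, with at least $d+1$ particles, a confining penalty, a small constant learning rate, and multiplicative inflation that decays at a suitably slow algebraic rate. For generic smooth bounded forward maps with at least $d+2$ data subsets of two or more observations, and for sufficiently small noise and Tikhonov weight, all particles converge almost surely to the global minimiser from every initial ensemble of full rank. No noise is injected. With the same parameters, full-data EKI and single subsampling can be captured by any local minimiser. The result is asymptotic and gives no bound on the running time.

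## 1 Introduction

Calibrating a nonlinear model usually leads to a least-squares problem with several local minimisers. If the model is only available as a black box, a popular solver is *ensemble Kalman inversion* (EKI) [12, 16]. It moves an ensemble of particles and uses their empirical covariances in place of derivatives. The ensemble collapses as it moves, and a small ensemble behaves like a preconditioned gradient flow. EKI is therefore regarded as a local method.

Hanu, Latz and Schillings [11] introduced two continuous-time schemes that run EKI on randomly changing subsets of the data. In *single subsampling* all particles share one subset. In *batch subsampling* each particle draws its own. Their analysis concerns linear forward maps, and they leave the nonlinear case open.

Both schemes were designed as approximations of EKI. We show that on non-convex problems they differ in kind: single subsampling remains a local method, whereas batch subsampling can be a global one.

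There are two reasons. First, particles that see different data are pulled apart wherever the subsets disagree. A collapsed ensemble can therefore re-expand, and it does so more easily at a point that fits the data badly. Second, the subsets change the *shape* of the ensemble, and hence the preconditioner. In dimension two or more, descent steps for changing preconditioners can add up to a displacement in any direction. The ensemble can thus leave even a basin that all data subsets have in common.

### 1.1 Literature overview

Tikhonov regularisation was built into EKI in [3]. For nonlinear forward maps, Weissmann [17] proves convergence when the objective is strongly convex. Chada and Tong [4] use covariance inflation to reach approximate critical points without convexity, and the minimiser under strong convexity. Single subsampling for nonlinear maps is treated in [10], with strongly convex subset objectives and a vanishing learning rate.

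Recent variants improve exploration by injected noise [15] or dropout [5], with convergence proofs for linear problems. Polarised EKI [19] uses clusters of particles to follow several modes. To our knowledge, no earlier result gives convergence of a finite EKI ensemble to the global minimiser, from arbitrary full-rank initial ensembles, in the presence of spurious local minimisers.

Outside EKI, global convergence is known for simulated annealing [8, 9], which injects noise, and for consensus-based optimisation [6], through a mean-field limit. State-dependent noise is known to govern which minimisers stochastic gradient descent selects and how quickly it reaches them [2, 18]. The switching process used here is due to Latz [14].

Our proofs use perturbed test functions [13], exponential changes of measure [7], and a summability argument of the kind familiar from annealing [9]. Comparing EKI with a gradient flow by Taylor expansion follows [4, 17].

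### 1.2 Contributions and outline

All results concern smooth bounded forward maps, dimension $d\ge2$, a fixed full-rank ensemble of at least $d+1$ particles, a small constant learning rate, and slowly vanishing multiplicative inflation.

1. We give a criterion for almost sure convergence of batch subsampling to one particular minimiser (Theorem 3.2). Besides non-degeneracy and a connectivity condition, it consists of an explicit inequality at the critical points. Barrier heights do not enter this inequality.
2. With a confining penalty and enough data subsets, we verify the criterion at the global minimiser for generic forward maps, when the noise and the Tikhonov weight are small (Theorem 3.4 and Proposition 3.5).
3. If the critical points are non-degenerate, every local minimiser can capture full-data EKI and single subsampling (Theorem 3.6).

Section 2 introduces the method and Section 3 states the results. Section 4 derives them from five lemmas, which are proved in Appendix A. Section 5 concludes.

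## 2 Problem setting and mathematical background

Let $d\ge2$. The data are split into subsets $y_i\in\mathbb R^{k_i}$ with forward maps $G_i:\mathbb R^d\to\mathbb R^{k_i}$, where $i\in I=\{1,\dots,N\}$ and $N\ge2$. We write $\operatorname{av}f_i=N^{-1}\sum_{i\in I}f_i$, and $|\cdot|$ for the Euclidean or Frobenius norm. The residuals and potentials are
$$
R_i(u)=\big(G_i(u)-y_i,\ \sqrt\alpha\,u,\ \Psi(u)\big),\qquad \Phi_i=\tfrac12|R_i|^2,\qquad \Phi=\operatorname{av}\Phi_i .
$$
Here $\alpha>0$ is the Tikhonov weight and $\Psi$ is an optional penalty. The following assumption is in force throughout.

**Assumption 2.1.** The maps $G_i$ are $C^3$ and bounded, together with their derivatives up to order three. The map $\Psi\in C^3(\mathbb R^d,\mathbb R^d)$ coincides with a linear map outside some ball. The choice $\Psi=0$ is allowed.

Two matrices govern the analysis: the Gauss–Newton matrix and the covariance of the subset gradients,
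$$
H=\operatorname{av}DR_i^\top DR_i\succeq\alpha\,\mathrm{Id},\qquad S=\operatorname{av}\xi_i\xi_i^\top,\qquad \xi_i=\nabla\Phi_i-\nabla\Phi .
$$

### 2.1 Ensemble Kalman inversion with subsampling

Let $J\ge d+1$ and $n=J-1$. An ensemble $\theta=(\theta^1,\dots,\theta^J)$ has mean $m$, deviations $e^j=\theta^j-m$, and covariance $C=n^{-1}\sum_je^je^{j\top}$. It has *full rank* if $C\succ0$. The EKI drift of particle $j$ under subset $i$ is
$$
F_i^j(\theta)=-\frac1n\sum_{k=1}^J\big\langle R_i(\theta^k)-\bar R_i,\ R_i(\theta^j)\big\rangle\,e^k,\qquad \bar R_i=\frac1J\sum_kR_i(\theta^k).
$$
Starting at a time $t_0\ge1$ from an ensemble of full rank, we solve
$$
\dot\theta^j=F^j_{i_j(t)}(\theta)+\rho(t)\,e^j,\qquad \rho(t)=t^{-\beta}. \tag{2.1}
$$
Each index $i_j$ jumps to each other element of $I$ at rate $1/((N-1)\eta)$, where the constant $\eta>0$ is the *learning rate*. Equivalently, it is redrawn uniformly at rate $1/\tau$, where $\tau=(N-1)\eta/N$.

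In **batch subsampling** the $J$ indices are independent. In **single subsampling** they coincide. The **full-data** flow has $\operatorname{av}F_i^j$ in place of $F^j_{i_j}$.

The last term in (2.1) is multiplicative inflation [1]. The additive inflation of [11] would require derivatives of $G_i$, whereas (2.1) is derivative-free. We parametrise the decay of the inflation by a number $\kappa>0$:
$$
\beta=\frac{2\tau}{n\kappa}. \tag{2.2}
$$

### 2.2 Well-posedness

Put $s^2=\operatorname{tr}C$ and $\ell=\operatorname{tr}C^{-1}$.

**Lemma 2.2.** For every index path, (2.1) has a unique global solution, which keeps full rank. There is a constant $\bar s$, independent of $\eta$, $\beta$ and the initial data, such that $\{s\le\bar s\}$ is forward invariant and contains $\theta(t)$ for all $t\ge t_0+1$.

*Proof.* See Appendix A.1. ∎

## 3 Global convergence with batch subsampling

### 3.1 A general criterion

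Define
$$
\kappa_-(u)=\frac1{\lambda_{\max}\big(H(u)^{-1}S(u)\big)},\qquad \kappa_+(u)=\operatorname{tr}\big(S(u)^{-1}H(u)\big),\qquad D=\{u:S(u)\succ0\},
$$
with $1/0=\infty$ and $\kappa_+=\infty$ outside $D$. Then $\kappa_-\le\kappa_+$. Since $S\preceq\max_i|G_i-y_i|^2H$, the number $\kappa_-$ is large wherever the data are fitted well.

**Assumption 3.1.**

(i) All critical points of $\Phi$ are non-degenerate.

(ii) There are a local minimiser $\theta^*$ and a level $h>\Phi(\theta^*)$ with the following properties. The component $W$ of $\{\Phi<h\}$ containing $\theta^*$ has no other critical point in its closure. Every other critical point is joined to $W$ by a path in $D$.

(iii) We have $\kappa<\kappa_-(\theta^*)$, and $\kappa>\kappa_+(c)$ for every critical point $c\ne\theta^*$.

Since $|\nabla\Phi(u)|\to\infty$ as $|u|\to\infty$, condition (i) implies that there are finitely many critical points.

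**Theorem 3.2 (Batch subsampling).** Let Assumption 3.1 hold. There is $\eta_0>0$ such that the following holds for every $\eta\le\eta_0$, with $\beta$ given by (2.2). For every $t_0\ge1$, every initial ensemble of full rank and all initial indices, batch subsampling satisfies
$$
\lim_{t\to\infty}\theta^j(t)=\theta^*\qquad(j=1,\dots,J)\qquad\text{almost surely.}
$$

The proof is given in Section 4. Almost sure convergence implies convergence in the truncated Wasserstein distance used in [11].

### 3.2 Problems with small noise

Let $\theta^\dagger$ be the true parameter, $G=(G_i)_{i\in I}$, and $y^\dagger=G(\theta^\dagger)$. In this subsection $\Psi$ is a *confining penalty*: it is smooth, vanishes near $\theta^\dagger$, and equals the identity outside a ball. For instance, it may vanish on any large ball known to contain $\theta^\dagger$. A superscript $0$ refers to the problem with $y=y^\dagger$ and $\alpha=0$.

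**Definition 3.3.** The map $G$ is *regular* if

(a) $G(u)=y^\dagger$ only for $u=\theta^\dagger$;

(b) all critical points of $\Phi^0$ are non-degenerate;

(c) $D^0$ is dense and connected, and contains every critical point of $\Phi^0$ other than $\theta^\dagger$.

Regularity does not restrict the number or the depth of the spurious local minima. Let $\kappa_0$ be the maximum of $\kappa_+^0$ over the critical points other than $\theta^\dagger$, or zero if there are none.

**Theorem 3.4 (Convergence to the global minimiser).** Let $\Psi$ be a confining penalty, $G$ regular, and $\kappa>\kappa_0$. There is $\delta_0>0$ such that, whenever $|y-y^\dagger|\le\delta_0$ and $0<\alpha\le\delta_0$, the potential $\Phi$ has a unique global minimiser $\theta^*$ and Assumption 3.1 holds. Hence, for each such $(y,\alpha)$ and all sufficiently small $\eta$, batch subsampling converges to $\theta^*$ almost surely from every ensemble of full rank.

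*Proof.* Let $(y,\alpha)\to(y^\dagger,0)$. Outside a fixed ball, $\nabla\Phi(u)=(1+\alpha)u+O(1)$ does not vanish. On that ball, $\Phi_i\to\Phi_i^0$ in $C^2$. By (b), the critical points of $\Phi$ are eventually non-degenerate, correspond one-to-one to those of $\Phi^0$, and converge to them.

Let $\theta^*$ correspond to $\theta^\dagger$. By (a), all other critical values of $\Phi^0$ are positive, so $\theta^*$ is eventually the unique global minimiser. Moreover $S(\theta^*)\to0$ and $H(\theta^*)\to\nabla^2\Phi^0(\theta^\dagger)\succ0$, so $\kappa_-(\theta^*)\to\infty$. At the other critical points, $\kappa_+$ converges to limits at most $\kappa_0$. This proves (i) and (iii).

Fix $h>0$ below all positive critical values of $\Phi^0$. Eventually $\theta^*$ is the only critical point in $\{\Phi\le h\}$, and $W$ contains a fixed ball around $\theta^\dagger$. By (c), each other critical point of $\Phi^0$ is joined to this ball by a path in $D^0$. A compact neighbourhood of these paths eventually lies in $D$, which proves (ii). ∎

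Regularity is generic. Let $\mathcal P$ be the finite-dimensional space of maps $e^{-|u|^2}p(u)$, where $p$ is a polynomial map into the data space of degree at most two with $p(\theta^\dagger)=0$.

**Proposition 3.5.** Let $G$ be $C^\infty$, $N\ge d+2$, and $k_i\ge2$ for all $i$. Then $G+f$ is regular for Lebesgue-almost every $f\in\mathcal P$.

*Proof.* Write $r_i=(G_i+f_i)(u)-y_i^\dagger$ and $A_i=D(G_i+f_i)(u)$. For fixed $u\ne\theta^\dagger$, the affine map $f\mapsto(r_i,A_i)_{i\in I}$ is onto. To see this, multiply an affine function vanishing at $\theta^\dagger$, but not at $u$, by an arbitrary affine map.

Consider a submanifold of codimension $k$ in $(\mathbb R^d\setminus\{\theta^\dagger\})\times\mathcal P$. By Sard's theorem, its slice at almost every $f$ is a submanifold of codimension $k$, and is empty if $k>d$.

The set $\{r=0\}$ has codimension at least $2N>d$, which gives (a). On $\{r\ne0\}$, the map $(u,f)\mapsto\nabla\Phi^0=\operatorname{av}A_i^\top r_i+D\Psi^\top\Psi$ is a submersion. Parametric transversality gives (b) away from $\theta^\dagger$. At $\theta^\dagger$, the derivative $Df$ is arbitrary, so $D(G+f)$ is injective for almost every $f$. This completes (b).

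Each set $\{r_i=0,\ r\ne0\}$ has codimension at least two. Where all $r_i\ne0$, the map $(u,f)\mapsto(\nabla\Phi_i^0)_i$ is a submersion. Use the mean of these gradients and the $d\times(N-1)$ matrix of their differences as coordinates. The set where $S^0$ has rank $l<d$ then has codimension $(d-l)(N-1-l)\ge2$. In both cases, adding the condition $\nabla\Phi^0=0$ raises the codimension by $d$.

Thus, for almost every $f$, the set $D^0$ contains all critical points except $\theta^\dagger$, and its complement lies in finitely many submanifolds of codimension at least two. Such a union is a null set and is avoided by generic paths. This gives (c). ∎

### 3.3 Comparison with single subsampling

**Theorem 3.6.** Let Assumption 3.1(i) hold, let $c$ be a local minimiser, let $\kappa>0$, and let $\eta$ be sufficiently small. Consider initial ensembles with
$$
|m-c|^2\le\rho(t_0),\qquad \tfrac12\rho(t_0)\,\mathrm{Id}\preceq C\preceq2\rho(t_0)\,\mathrm{Id}. \tag{3.1}
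$$

(a) For full data and for single subsampling, the probability that all particles converge to $c$ tends to one as $t_0\to\infty$, uniformly over (3.1).

(b) The same holds for batch subsampling if $\kappa<\kappa_-(c)$.

(c) If $\kappa>\kappa_+(c)$, batch subsampling converges to $c$ with probability zero, from any ensemble of full rank.

The proof is given in Section 4. Part (a) shows that inflation alone does not explain Theorem 3.2. Parts (b) and (c) show that, at local minimisers, both inequalities in Assumption 3.1(iii) are necessary up to the gap between $\kappa_-$ and $\kappa_+$.

**Remark 3.7.** Suppose all $\nabla\Phi_i$ point strictly outwards on the boundary of a ball that does not contain $\theta^*$. The stochastic gradient process $\dot u=-\nabla\Phi_{i(t)}(u)$ of [14] then never leaves this ball, whatever its learning rate. This property survives small perturbations of $G$, $y$ and $\alpha$, so it occurs among the problems covered by Theorem 3.4. For those problems, batch subsampling leaves the ball almost surely.

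## 4 Analysis of subsampling in the nonlinear setting

In this section Assumption 3.1(i) holds, $\kappa$ is fixed, and $\eta$ is sufficiently small; in particular $\beta<1/2$. The scheme is batch subsampling unless stated otherwise. All probability bounds hold for arbitrary current indices. The meaning of "large $t$" may depend on $\eta$, but not on the current state.

For a constant $L$, let
$$
\mathcal K_t=\big\{\theta:\ s^2\le L\rho(t),\quad \ell\le L/\rho(t),\quad |\nabla\Phi(m)|^2\le L\rho(t)\big\}.
$$
These ensembles are well conditioned, have size $\sqrt\rho$, and sit at a critical point. For large $t$, the set $\mathcal K_t$ splits into parts $\mathcal K_t^c$, one for each critical point $c$, on which $|m-c|=O(\sqrt\rho)$.

**Lemma 4.1 (Return).** There is $L$, independent of $\eta$, such that $\mathcal K_{t_0}$ contains the ensembles (3.1) and, for every $\nu\ge2$ with $\beta\nu<1$,
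$$
\int_{t_0}^\infty\rho(t)^\nu\,\mathbf 1[\theta(t)\in\mathcal K_t]\,dt=\infty\qquad\text{almost surely.}
$$

We fix this $L$.

**Lemma 4.2 (Capture).** Let $c$ be a local minimiser. Consider full data, single subsampling, or batch subsampling with $\kappa<\kappa_-(c)$. Starting in $\mathcal K_t^c$ at time $t$, the probability that all particles converge to $c$ tends to one as $t\to\infty$, uniformly in the starting state.

**Lemma 4.3 (Descent).** Let $W$ be as in Assumption 3.1(ii) and $\hat u\in W$. There are $r,q>0$ with the following property. For every $L_0$ and all large $t$, the process started at time $t$ in
$$
\{|m-\hat u|\le r,\quad s\le r,\quad \ell\le L_0\} \tag{4.1}
$$
satisfies $\theta(t')\in\mathcal K_{t'}^{\theta^*}$ for some $t'\ge t$ with probability at least $q$.

**Lemma 4.4 (Expansion).** Let $c$ be a critical point, $\kappa'>\kappa_+(c)$, and $p=n\kappa'/(2\tau)$. There is a compact set $\mathcal M$ of full-rank ensembles with the following property. For every sufficiently small $\varepsilon_0$ there are $q,K>0$ such that, for large $t$, the process started in $\mathcal K_t^c$ at time $t$ reaches $c+\varepsilon_0\mathcal M$ within time $K/\rho(t)$ with probability at least $q\rho(t)^p$.

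**Lemma 4.5 (Transport).** Let $c$ and $\hat u$ be joined by a path in $D$, let $\mathcal M$ be a compact set of full-rank ensembles, and let $r>0$. For every sufficiently small $\varepsilon_0$ there are $T,L_0,q>0$ such that, for large $t$, the process started in $c+\varepsilon_0\mathcal M$ at time $t$ lies in (4.1) at time $t+T$ with probability at least $q$.

*Proof of Theorem 3.2.* Choose $\kappa'\in(0,\kappa)$ larger than $\kappa_+(c)$ for all critical points $c\ne\theta^*$, and put $p=n\kappa'/(2\tau)$. For small $\eta$,
$$
p\ge1,\qquad \beta(p+1)=\kappa'/\kappa+\beta<1 .
$$
For each $c\ne\theta^*$, choose $\hat u\in W$ joined to $c$ in $D$. Take $r$ from Lemma 4.3, $\mathcal M$ from Lemma 4.4, and an $\varepsilon_0$ admissible in both Lemmas 4.4 and 4.5. Let $\mathcal T_t$ be the union of $\mathcal K_t^{\theta^*}$ and the finitely many resulting sets (4.1).

By Lemmas 4.2–4.5 and the strong Markov property, there are $q,K>0$ such that, for large $t$:

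- from $\mathcal K_t$, the process visits $\mathcal T$ within time $K/\rho(t)$ with probability at least $q\rho(t)^p$;
- from $\mathcal T_t$, all particles converge to $\theta^*$ with probability at least $q$.

Let $T_0$ be the first visit to $\mathcal K$ after a large fixed time, and put
$$
T_{k+1}=\inf\{t\ge T_k+K/\rho(T_k):\ \theta(t)\in\mathcal K_t\}.
$$
By Lemma 4.1, these times are almost surely finite, and
$$
K\sum_k\rho(T_k)^p\ \ge\ \int_{T_0}^\infty\rho^{p+1}\,\mathbf 1[\theta(t)\in\mathcal K_t]\,dt=\infty. \tag{4.2}
$$
The conditional Borel–Cantelli lemma shows that $\mathcal T$ is almost surely visited at arbitrarily late times.

At the first visit after time $l$, the conditional probability of convergence to $\theta^*$ is at least $q$. By Lévy's zero–one law, it tends to the indicator of this event as $l\to\infty$. The indicator therefore equals one almost surely. ∎

*Proof of Theorem 3.6.* Parts (a) and (b) follow from Lemma 4.2.

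For (c), take $\kappa_+(c)<\kappa'<\kappa$ and define $T_k$ as above, with $K$ from Lemma 4.4. On the event of convergence to $c$, we have $\theta(T_k)\in\mathcal K^c_{T_k}$ for large $k$. By Lemma 4.4, (4.2) and the conditional Borel–Cantelli lemma, almost surely on this event the process visits $c+\varepsilon_0\mathcal M$ at arbitrarily late times. This contradicts $s\to0$. ∎

## 5 Conclusions

For generic smooth bounded forward maps with enough data subsets and small noise, batch subsampling with a confining penalty and slowly vanishing multiplicative inflation makes EKI globally convergent. The disagreement between the data subsets supplies all the randomness that is needed.

The guarantee is asymptotic. The transport step is a rare event, and the time until it occurs may be very long. The ensemble must span the parameter space, and the analysis does not cover time discretisation or the scheme without inflation. It also remains open to locate the exact escape threshold between $\kappa_-$ and $\kappa_+$.

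## A Proofs of the auxiliary results

The letter $K$ and the symbol $O(\cdot)$ denote bounds that may depend on the problem, on $J$, and on fixed auxiliary choices. Unless indicated, they do not depend on $\tau\le1$, on time, or on the state.

### A.1 Notation and proof of Lemma 2.2

Let
$$
E=n^{-1/2}(e^1,\dots,e^J),\qquad Y_i=n^{-1/2}\big(R_i(\theta^k)-\bar R_i\big)_{k=1}^J .
$$
Then $C=EE^\top$, $s=|E|$ and $F_i^j=-EY_i^\top R_i(\theta^j)$. Define
$$
z_i^j=Y_i^\top R_i(\theta^j)-\operatorname{av}Y_i^\top R_i(\theta^j),\qquad \bar z=\frac1J\sum_jz^j_{i_j},\qquad Z=n^{-1/2}\big(z^j_{i_j}-\bar z\big)_{j=1}^J .
$$
Only the rows $G_i-y_i$ contribute to $z_i^j$. Hence $z_i^j$ is bounded and globally Lipschitz in $\theta$, and
$$
|z_i^j|\le Ks,\qquad z_i^j=E^\top\xi_i(m)+O(s^2). \tag{A.1}
$$
Equation (2.1) becomes
$$
\dot m=-E(b+\bar z),\qquad \dot E=EM,
$$
where $b=\operatorname{av}Y_i^\top\bar R_i$ and $M=\rho\,\mathrm{Id}-\operatorname{av}Y_i^\top Y_i-Z$.

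The Tikhonov rows give $|Y_iE^\top|^2\ge\alpha s^4/d$, so
$$
\frac{d}{dt}s^2\le-\frac{2\alpha}ds^4+Ks^2 .
$$
Comparison with the logistic equation gives the assertions on $s$. With $s$ bounded, $\dot m$ grows at most linearly in $m$, so the solution is global. The equation $\dot E=EM$ preserves the rank of $E$. ∎

From now on we work on $\{C\succ0,\ s\le\bar s\}$. The space-time generator is $\mathcal L=\mathcal D+\mathcal Q$, where $\mathcal Q$ generates the index jumps and $\mathcal D$ is the total time derivative with frozen indices. Split
$$
\mathcal D=\mathcal A+\mathcal Z,\qquad \mathcal Z=-\sum_j(Ez^j_{i_j})\cdot\nabla_{\theta^j},
$$
so that $\mathcal A$ is the total derivative along the full-data flow.

If $f$ does not depend on the indices, then $\mathcal Q\mathcal Zf=-\mathcal Zf/\tau$, because $\operatorname{av}z_i^j=0$. Consequently
$$
\mathcal L(f+\tau\mathcal Zf)=\mathcal Af+\tau\mathcal D\mathcal Zf. \tag{A.2}
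$$
This holds for both subsampling schemes, and for full data with $z=0$. On bounded time intervals, the trajectories from a given state stay in a compact set of full-rank ensembles. Dynkin's formula therefore applies to all functions below.

### A.2 A Lyapunov function and the proof of Lemma 4.1

Put $g=\nabla\Phi(m)$, $a=|E^\top g|$ and $\Delta=a^2+s^4+\rho^2$. Note that
$$
1/\ell\le s^2,\qquad |g|^2\le a^2\ell,\qquad |\dot\rho|\le\rho^2 .
$$

**Lemma A.1.** There are constants $A_1,A_2>0$ such that the functions
$$
U=\Phi(m)+A_1s^2+A_2\,\rho\log(\bar s^2\ell),\qquad \tilde U=U+\tau\mathcal ZU
$$
have the following properties for all three schemes. For every sufficiently large $L$, small $\tau$ and large $t$,
$$
|\mathcal ZU|\le Ks\Delta^{1/2},\qquad \mathcal L\tilde U\le-\tfrac18\Delta+L^2\rho^2\,\mathbf 1_{\mathcal K_t}. \tag{A.3}
$$

*Proof.* **1. The averaged drift.** Taylor expansion gives $Y_i=DR_i(m)E+Q_i$ with $|Q_i|\le Ks^2$, and $\bar R_i=R_i(m)+O(s^2)$. The Tikhonov rows of $Q_i$ vanish, and so do its $\Psi$-rows when $|m|$ is large. Hence $|Q_i^\top\bar R_i|\le Ks^2$, and $b=E^\top g+O(s^2)$ uniformly in $m$.

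Let $E^\sharp=C^{-1}E$. Then
$$
|E^\sharp|^2=\ell,\qquad \mathcal D\ell=-2\operatorname{tr}(E^\sharp ME^{\sharp\top}),\qquad Y_iE^{\sharp\top}=DR_i(m)+Q_iE^{\sharp\top}.
$$
With Young's inequality, we obtain a constant $K_1$ such that
$$
\mathcal A\Phi(m)\le-\tfrac12a^2+K_1s^4,\qquad \mathcal As^2\le-\frac\alpha ds^4+\frac d\alpha\rho^2,\qquad \mathcal A\log\ell\le K_1\Big(\frac1\ell+s^4\Big)-2\rho .
$$
Choose $A_1=(K_1+2)d/\alpha$ and $2A_2=A_1d/\alpha+1$. The term $\dot\rho\log(\bar s^2\ell)$ is non-positive. Once $A_2K_1\rho\le1$, we get
$$
\mathcal AU\le-\tfrac12\Delta+A_2K_1\rho/\ell .
$$

**2. The corrector.** We have
$$
\mathcal Z\Phi(m)=-(E^\top g)\cdot\bar z,\qquad \mathcal Zs^2=-2\operatorname{tr}(EZE^\top),\qquad \mathcal Z\log\ell=\frac2\ell\operatorname{tr}(E^\sharp ZE^{\sharp\top}).
$$
Together with (A.1), this gives the first bound in (A.3). Next,
$$
|\mathcal Dm|\le Ks(a+s),\qquad |M|\le K(s+\rho),\qquad |\mathcal Dz_i^j|\le Ks(a+s+\rho). \tag{A.4}
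$$
Since $\nabla^2\Phi$ is bounded,
$$
|\mathcal D(E^\top g)|\le K\big(a(s+\rho)+s^2(a+s)\big).
$$
Moreover,
$$
\mathcal DE^\sharp=E^\sharp M-E^\sharp(M+M^\top)E^{\sharp\top}E .
$$
The matrix $E^{\sharp\top}E$ is an orthogonal projection, so $|\mathcal DE^\sharp|\le3|M||E^\sharp|$. The product rule now yields
$$
|\mathcal D\mathcal Z\Phi(m)|\le K\Delta,\qquad |\mathcal D\mathcal Zs^2|\le Ks^3(a+s+\rho),\qquad |\mathcal D\mathcal Z\log\ell|\le Ks(a+s+\rho).
$$
The last term enters $U$ with a factor $\rho$, and $s\le\bar s$. Therefore $|\mathcal D\mathcal ZU|\le K\Delta$.

**3. Conclusion.** By (A.2), for small $\tau$ and $L\ge8A_2K_1$,
$$
\mathcal L\tilde U\le-\tfrac14\Delta+\tfrac18L\rho/\ell .
$$
If $L\rho/\ell<\Delta$, then (A.3) follows. Otherwise each of $|g|^2/\ell$, $\rho^2$ and $s^4$ is at most $L\rho/\ell$. Together with $1/\ell\le s^2$, this gives $\theta\in\mathcal K_t$ and $L\rho/\ell\le L^2\rho^2$. ∎

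*Proof of Lemma 4.1.* Take $L$ as in Lemma A.1, and large enough to include the ensembles (3.1). Since $|g|\le K\Phi(m)^{1/2}$, the function $\tilde U$ is bounded below.

Its jumps have size at most $K\tau s\Delta^{1/2}$ and total rate at most $J/\tau$. Its Dynkin martingale therefore has predictable quadratic variation at most $K\int^t\Delta$. Also $\int^\infty\Delta\ge\int^\infty\rho^2=\infty$. By the strong law for martingales, the martingale is $o(\int^t\Delta)$ almost surely.

Integrating (A.3), we find that almost surely, eventually,
$$
L^2\int^t\rho^2\,\mathbf 1_{\mathcal K}\ \ge\ \frac1{16}\int^t\Delta\ \ge\ \frac1{16}\int^t\rho^2 .
$$
Hence $\int^t\rho^\nu\mathbf 1_{\mathcal K}\ge\rho(t)^{\nu-2}\int^t\rho^2\mathbf 1_{\mathcal K}$ eventually exceeds a positive multiple of $t^{1-\beta\nu}$. ∎

### A.3 Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Let $\mathcal N=\{|m-c|\le r,\ s\le r\}$ for a small $r$, and put $\zeta=\tilde U-\Phi(c)$. Then
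$$
\zeta\ge K^{-1}|m-c|^2-Ks\ \text{ on }\mathcal N,\qquad \zeta\le K\rho\log(e/\rho)\ \text{ on }\mathcal N\cap\mathcal K_t. \tag{A.5}
$$

**1. The mean.** Let $0<\gamma<\beta$ and $\lambda=t^{\gamma/2}$. Consider states in $\mathcal N$ with $s^2\le t^{-\gamma}/\alpha$ and $\zeta\le1$. There the jumps of $\lambda\zeta$ are bounded, so expanding the exponential gives
$$
\mathcal Le^{\lambda\zeta}\le\lambda e^{\lambda\zeta}\big(\mathcal L\zeta+t^{-1}+K\lambda s^2\Delta\big).
$$
We have $t^{-1}=o(\rho^2)$ and $\lambda s^2\to0$. By (A.3) and (A.5), for large $t$,
$$
\mathcal Le^{\lambda\zeta}\le L^2\lambda\rho^2e^{\lambda\zeta}\,\mathbf 1_{\mathcal K_t}\le1 .
$$
Thus $\Lambda_1=t^{-2}e^{\lambda\zeta}+t^{-1}$ satisfies $\mathcal L\Lambda_1\le0$ at these states.

**2. The spread under batch subsampling.** In this step $H$, $S$ and $\kappa_-$ are evaluated at $c$. Choose $\kappa<\kappa_1<\kappa_-$ and put
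$$
\mu=n\kappa_1/2,\qquad p=\mu/\tau,\qquad \Gamma=H^{1/2}CH^{1/2},\qquad v=\operatorname{tr}\Gamma .
$$
Then $\mathcal Z\log v=\sum_j\omega_j$, where by (A.1), on $\mathcal N$,
$$
\omega_j=-\frac2{nv}\,e^{j\top}HEz^j_{i_j}=-\frac2{nv}\,e^{j\top}HC\xi_{i_j}(c)+O(rs).
$$
Each $\omega_j$ depends on the indices only through $i_j$, has average zero, and is $O(s)$. Since $a\le Ks$ on $\mathcal N$, (A.4) gives $|\mathcal D\omega_j|\le K(s^2+\rho)$.

Let $\chi=\prod_j(1-\mu\omega_j)^{-1}$, which lies in $[1/2,2]$ for small $r$. The indices jump independently, so
$$
\frac{\tau\mathcal Q\chi}\chi=\sum_j\Big[(1-\mu\omega_j)\operatorname{av}\big((1-\mu\omega_j)^{-1}\big)-1\Big]=-\mu\sum_j\omega_j+\mu^2\sum_j\operatorname{av}\omega_j^2+O(s^3).
$$
For $V=v^p\chi$, the terms linear in $\omega_j$ cancel, and
$$
\frac{\mathcal LV}{pV}=\mathcal A\log v+\mu\sum_j\operatorname{av}\omega_j^2+O\big(s^3+\tau(s^2+\rho)\big).
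$$
Here $\mathcal A\log v=2\rho-2\operatorname{tr}\Gamma^2/v+O(rs^2)$. Using $S\preceq H/\kappa_-$ and $\operatorname{tr}\Gamma^3\le v\operatorname{tr}\Gamma^2$,
$$
\sum_j\operatorname{av}\omega_j^2=\frac4{nv^2}\operatorname{tr}(HCSCHC)+O(rs^2)\le\frac{4\operatorname{tr}\Gamma^2}{n\kappa_-v}+O(rs^2).
$$
Since $\operatorname{tr}\Gamma^2\ge v^2/d$, we obtain, for small $r$ and $\tau$,
$$
\frac{\mathcal LV}{pV}\le-\frac2d\Big(1-\frac{\kappa_1}{\kappa_-}\Big)v+K(r+\tau)v+K\rho\le-K^{-1}v+K\rho .
$$
As $\beta p=\kappa_1/\kappa>1$, we can choose $\gamma>0$ with $(\beta-\gamma)p>1$. Since $\gamma/t\le\rho$, the quantity $\mathcal L(t^{\gamma p}V)$ is positive only where $v\le K\rho$. Hence
$$
\mathcal L(t^{\gamma p}V)\le K_\tau\,t^{-(\beta-\gamma)p}
$$
for a constant $K_\tau$ depending on $\tau$. Therefore
$$
\Lambda_2=2t^{\gamma p}V+2K_\tau\int_t^\infty x^{-(\beta-\gamma)p}\,dx
$$
satisfies $\mathcal L\Lambda_2\le0$ on $\mathcal N$.

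**3. Conclusion.** Let $\Lambda=\Lambda_1+\Lambda_2$. Stop the process when $\Lambda\ge1$ or when it reaches $\partial\mathcal N$. Before this time,
$$
s^2\le t^{-\gamma}/\alpha,\qquad \zeta\le2t^{-\gamma/2}\log t. \tag{A.6}
$$
For a large starting time, Step 1 therefore applies, and the stopped $\Lambda$ is a non-negative supermartingale. By (A.5), (A.6) and continuity of $\theta$, the process cannot be stopped at $\partial\mathcal N$.

The probability of stopping is thus at most the initial value of $\Lambda$, which tends to zero uniformly on $\mathcal K_t^c$. If the process is never stopped, (A.5) and (A.6) give convergence to $c$.

For single subsampling, $M=\rho\,\mathrm{Id}-Y_i^\top Y_i$ with the common index $i$. For full data, $M$ is the average of these matrices. In both cases $x=s^2/\rho$ satisfies $\dot x\le\rho x(3-2\alpha x/d)$, so it stays bounded. The argument then applies with $\Lambda=\Lambda_1$ and any $\gamma\in(0,\beta)$. ∎

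*Proof of Lemma 4.3.* The set $W$ is bounded, $\Phi\ge\Phi(\theta^*)$ on $\overline W$, and $\Phi=h$ on $\partial W$. For $m\in\overline W$ we have $a\le Ks$, so $|\mathcal ZU|\le K(s^2+\rho)$. For small $\tau$, it follows that
$$
\zeta:=\tilde U+\rho-\Phi(\theta^*)\ \ge\ \Phi(m)-\Phi(\theta^*)\ \ge\ 0 .
$$
Stop when $\theta\in\mathcal K_t$ or $m\in\partial W$. Until then $\mathcal L\zeta\le-\rho^2/8$, so stopping occurs almost surely.

By the supermartingale inequality, the probability of stopping with $m\in\partial W$ is at most
$$
\frac{\Phi(\hat u)-\Phi(\theta^*)+Kr+o(1)}{h-\Phi(\theta^*)},
$$
where $o(1)\to0$ as $t\to\infty$ for fixed $L_0$. For small $r$ and large $t$, this is bounded away from one. Finally, for large $t$, every ensemble in $\mathcal K_t$ with $m\in\overline W$ belongs to $\mathcal K_t^{\theta^*}$. ∎

### A.4 Proof of Lemma 4.4

Here $H$, $S$ and $\xi_i$ are evaluated at $c$. Thus $S\succ0$ and $\xi_i=\nabla\Phi_i(c)$. For an ensemble $X$, write $\bar X$ for its mean, $x^j=X^j-\bar X$ for its deviations, and $C_X$ for its covariance.

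For bounded $X$, Taylor expansion gives
$$
F_i^j(c+\varepsilon X)=-\varepsilon^2C_X\xi_i+\varepsilon^3B_i^j(X)+O(\varepsilon^4),
$$
where $B_i^j$ is a homogeneous cubic polynomial. Its average is
$$
\bar B^j(X)=-C_X\big(\nabla^2\Phi(c)\bar X+Hx^j\big)+\Theta(x),
$$
with a term that does not depend on $j$,
$$
\Theta(x)=-\frac1{2n}\sum_k\operatorname{av}\big\langle R_i(c),D^2R_i(c)[x^k,x^k]\big\rangle\,x^k .
$$

Start at a time $t_1$ with $\rho(t_1)\le\varepsilon^2$. Use the variables
$$
X=(\theta-c)/\varepsilon,\qquad \sigma=\varepsilon^2(t-t_1),\qquad \varrho=\rho/\varepsilon^2 .
$$
Then $0\le\varrho\le1$ and $|d\varrho/d\sigma|\le1$. The indices are redrawn at rate $1/(\tau\varepsilon^2)$, and
$$
\frac{dX^j}{d\sigma}=-\frac1\varepsilon C_X\xi_{i_j}+B^j_{i_j}(X)+\varrho x^j+O(\varepsilon).
$$
For a path $\phi$ of full-rank ensembles on $[0,T]$, define controls $w^j$ and an action $\mathcal I$ by
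$$
\frac{d\phi^j}{d\sigma}=\bar B^j(\phi)+\varrho(\phi^j-\bar\phi)-C_\phi Sw^j,\qquad \mathcal I(\phi)=\frac14\int_0^T\sum_jw^{j\top}Sw^j\,d\sigma .
$$

**Lemma A.2.** Fix $T,K_0>0$ and $\delta\in(0,1)$. There are $\tau_1,\varepsilon_1>0$ such that, for $\tau\le\tau_1$ and $\varepsilon\le\varepsilon_1$,
$$
\mathbb P\Big(\sup_{[0,T]}|X-\phi|<\delta\Big)\ge\exp\Big(-\frac{\mathcal I(\phi)+\delta}\tau\Big)
$$
for every $\phi$ with $\phi(0)=X(0)$, $\|\phi\|_{C^2}\le K_0$ and $C_\phi\succeq K_0^{-1}\mathrm{Id}$.

*Proof.* The controls and their derivatives are uniformly bounded. Define $\tilde{\mathbb P}$ by multiplying the rate at which $i_j$ jumps from $i$ to $i'$ by
$$
1+\tfrac\varepsilon2\,w^j\cdot(\xi_{i'}-\xi_i). \tag{A.7}
$$
The new jump generator of $i_j$ maps $\xi_i$ to
$$
\frac1{\tau\varepsilon^2}\Big(-\xi_i+\frac\varepsilon2(S+\xi_i\xi_i^\top)w^j\Big).
$$
It maps any bounded $f_i$ with average zero to $(-f_i+O(\varepsilon))/(\tau\varepsilon^2)$.

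Put
$$
f_i^j=B_i^j(X)+\varrho x^j-\tfrac12C_X(S+\xi_i\xi_i^\top)w^j,\qquad \bar f^j=\operatorname{av}f_i^j,
$$
and
$$
\hat X^j=X^j-\tau\varepsilon\,C_X\xi_{i_j}+\tau\varepsilon^2\big(f^j_{i_j}-\bar f^j\big).
$$
Stop when $|X-\phi|=1$. Until then $dX/d\sigma=O(1/\varepsilon)$. The two identities above show that, under $\tilde{\mathbb P}$, the process $\hat X^j$ has drift $\bar f^j(X,\sigma)+O(\varepsilon+\tau)$. Its jumps are $O(\tau\varepsilon)$, so its martingale part has predictable quadratic variation $O(\tau)$.

The path $\phi$ solves $d\phi/d\sigma=\bar f(\phi,\sigma)$. By the inequalities of Doob and Gronwall, the event $A=\{\sup|X-\phi|<\delta\}$ satisfies $\tilde{\mathbb P}(A)\to1$ as $(\tau,\varepsilon)\to0$, uniformly in $\phi$.

The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is the $\tilde{\mathbb P}$-expected time integral of the original jump rates multiplied by $x\log x-x+1$, where $x$ is the factor (A.7). It equals
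$$
\mathrm{KL}=\frac1{8\tau}\int_0^T\sum_j\Big(w^{j\top}Sw^j+\tilde{\mathbb E}(w^j\cdot\xi_{i_j})^2\Big)d\sigma+O(\varepsilon/\tau).
$$
By the forward equation, the law of $i_j$ under $\tilde{\mathbb P}$ is uniform up to an error $O(\varepsilon+e^{-\sigma/(\tau\varepsilon^2)})$. Hence $\mathrm{KL}=(\mathcal I(\phi)+O(\varepsilon))/\tau$. The entropy inequality
$$
\tilde{\mathbb P}(A)\log\frac1{\mathbb P(A)}\le\mathrm{KL}+\log2
$$
completes the proof. ∎

*Proof of Lemma 4.4.* **1. A self-similar path.** Choose $\vartheta$ close to one such that $\vartheta\,\mathrm{Id}+H^{-1}\nabla^2\Phi(c)$ is invertible and $\frac{(1+\vartheta)^2}{4\vartheta}\kappa_+(c)<\kappa'$. The set
$$
\mathcal M_0=\big\{X:\ C_X=H^{-1},\ \ \big(\vartheta\,\mathrm{Id}+H^{-1}\nabla^2\Phi(c)\big)\bar X=\Theta(x)\big\}
$$
is compact, and on it $\bar B^j(X)=\vartheta\bar X-x^j$.

Let $\lambda'=\vartheta\lambda^3$ with $\lambda(0)=1$, and define $T$ by $\lambda(T)=2$. For $X_*\in\mathcal M_0$ and $\varrho=0$, the path $\lambda X_*$ has controls
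$$
w^j=-(1+\vartheta)\lambda\,S^{-1}Hx_*^j .
$$
Since $\int_0^T\lambda^2\,d\sigma=\vartheta^{-1}\log2$, its action is
$$
\mathcal I_0=\frac{(1+\vartheta)^2}{4\vartheta}\,n\,\kappa_+(c)\log2<n\kappa'\log2 .
$$

**2. One doubling.** Let $\mathcal M$ be the closed $\delta$-neighbourhood of $\mathcal M_0$. If $|X(0)-X_*|\le\delta$, use the path
$$
\phi=\lambda X_*+(1-\sigma/T)\big(X(0)-X_*\big).
$$
For small $\delta$, these paths have uniformly positive covariance and action at most $\mathcal I_0+K(\delta+\varrho(0))$.

Fix $\delta$ with $\mathcal I_0+(K+1)\delta\le n\kappa'\log2$. By Lemma A.2, the process passes from $c+\varepsilon\mathcal M$ to $c+2\varepsilon\mathcal M$ in time $T/\varepsilon^2$ with probability at least
$$
4^{-p}\exp\big(-K\rho(t_1)/(\tau\varepsilon^2)\big).
$$

**3. Iteration.** Start in $\mathcal K_t^c$, and choose $k$ such that $\varepsilon=2^{-k}\varepsilon_0\in[\sqrt{\rho(t)},2\sqrt{\rho(t)})$. At this scale, $X$ lies in a fixed compact set of full-rank ensembles.

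Join $X$ to $\mathcal M_0$ by the path with deviations $H^{-\sigma/2}C_X^{-\sigma/2}x^j$, $0\le\sigma\le1$, and linearly interpolated mean. By Lemma A.2, the process is in $c+\varepsilon\mathcal M$ after time $\varepsilon^{-2}$ with probability at least $e^{-K/\tau}$.

Now apply Step 2 $k$ times. The quantities $\rho(t_1)/\varepsilon^2$ sum to at most $4/3$, and $4^{-k}\ge\rho(t)$ for $\varepsilon_0\le1$. The total probability is therefore at least $e^{-K/\tau}\rho(t)^p$, and the total time is at most $K/\rho(t)$. ∎

### A.5 Proof of Lemma 4.5

**1. Steering one point.** Consider the control system
$$
\frac{du}{d\sigma}=-P\sum_i\pi_i\nabla\Phi_i(u), \tag{A.8}
$$
whose controls are a symmetric matrix $P\succ0$ and a probability vector $\pi$ with positive entries.

Let $u\in D$ and $\omega\ne0$. The vectors $\nabla\Phi_i(u)$ affinely span $\mathbb R^d$, and $d\ge2$. We can therefore choose $\pi$ such that $g_\pi=\sum_i\pi_i\nabla\Phi_i(u)$ and $\omega$ are linearly independent. Two independent vectors form an obtuse angle in some inner product, so there is $P\succ0$ with $\omega^\top Pg_\pi<0$. Thus some velocity of (A.8) has a positive component along $\omega$.

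Take a closed ball in $D$ with centre $u'$, and start in its interior. Consider all points reachable by piecewise constant controls without leaving the ball. Their distances to $u'$ have infimum zero. Otherwise the infimum is attained at a limit point $u''\ne u'$ in the interior. A control with positive velocity along $u'-u''$ would then take nearby reachable points below the infimum.

Chaining finitely many such balls along the given path, we obtain a solution of (A.8) in $D$ that starts at $c$ and ends within $r/4$ of $\hat u$.

**2. Steering an ensemble.** For $X\in\mathcal M$, change the controls slightly in $L^1$ so that they are smooth and $P(0)=C_X$. Both control sets are convex, so this can be done by interpolation, with bounds uniform in $X$. The new solutions $u(\sigma)$ stay in a compact subset of $D$ and end within $r/2$ of $\hat u$.

Put
$$
\psi^j(\sigma)=u(\sigma)+\varepsilon_0\,P(\sigma)^{1/2}C_X^{-1/2}X^j .
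$$
Then $\psi(0)=c+\varepsilon_0X$, and $\psi$ has covariance $\varepsilon_0^2P$. Uniformly in $X$ and $\sigma$,
$$
\varepsilon_0^{-2}F_i^j(\psi)=-P\nabla\Phi_i(u)+O(\varepsilon_0),\qquad \frac{d\psi^j}{d\sigma}=-P\sum_i\pi_i\nabla\Phi_i(u)+O(\varepsilon_0).
$$
The vectors $P\nabla\Phi_i(u)$ affinely span $\mathbb R^d$, uniformly along these paths, and the $\pi_i$ are bounded below. For small $\varepsilon_0$, an $O(\varepsilon_0)$ correction of $\pi$ therefore gives continuous probability vectors $\pi^j(\sigma)$ with
$$
\frac{d\psi^j}{d\sigma}=\varepsilon_0^{-2}\sum_i\pi_i^jF_i^j(\psi).
$$
For small $\varepsilon_0$ and a suitable $L_0$, all the endpoints lie in the interior of (4.1). Fix these values, and let $T$ be the duration in the time $t=\sigma/\varepsilon_0^2$.

**3. Positive probability.** Divide $[0,T]$ into short intervals. In each one, let particle $j$ use subset $i$ for the fraction $\pi_i^j$ of the time. As the intervals shrink, Gronwall's inequality shows that the solutions of (2.1) with $\rho=0$ converge uniformly to $\psi$. Hence some index path with finitely many jumps leads into the interior of (4.1).

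By continuous dependence, the same holds for nearby $X$, for all sufficiently small $\rho$, and for all index paths that agree with this one outside a set of small measure. These index paths have positive probability for any initial indices. Covering $\mathcal M$ by finitely many such neighbourhoods gives a uniform $q>0$. ∎

## References

1. J. L. Anderson and S. L. Anderson, *A Monte Carlo implementation of the nonlinear filtering problem to produce ensemble assimilations and forecasts*, Mon. Weather Rev. 127 (1999).
2. W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, *The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations*, arXiv:2503.16398.
3. N. K. Chada, A. M. Stuart and X. T. Tong, *Tikhonov regularization within ensemble Kalman inversion*, SIAM J. Numer. Anal. 58 (2020).
4. N. K. Chada and X. T. Tong, *Convergence acceleration of ensemble Kalman inversion in nonlinear settings*, Math. Comp. 91 (2022).
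5. B. Che, D. Z. Huang, X. Mao and W. Wang, *Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout*, arXiv:2611.19845.
6. M. Fornasier, T. Klock and K. Riedl, *Consensus-based optimization methods converge globally*, SIAM J. Optim. 34 (2024).
7. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.
8. S. B. Gelfand and S. K. Mitter, *Recursive stochastic algorithms for global optimization in $\mathbb R^d$*, SIAM J. Control Optim. 29 (1991).
9. B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res. 13 (1988).
10. M. Hanu, J. Hesser, G. Kanschat, J. Moviglia, C. Schillings and J. Stallkamp, *Ensemble Kalman inversion for image guided guide wire navigation in vascular systems*, arXiv:2312.06460.
11. M. Hanu, J. Latz and C. Schillings, *Subsampling in ensemble Kalman inversion*, Inverse Problems 39 (2023); arXiv:2302.11323.
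12. M. A. Iglesias, K. J. H. Law and A. M. Stuart, *Ensemble Kalman methods for inverse problems*, Inverse Problems 29 (2013).
13. H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.
14. J. Latz, *Analysis of stochastic gradient descent in continuous time*, Stat. Comput. 31 (2021).
15. J. Latz, A. Leroy, C. Schillings and S. Weissmann, *Ensemble Kalman optimisation: breaking the subspace property by randomisation*, arXiv:2612.13136.
16. C. Schillings and A. M. Stuart, *Analysis of the ensemble Kalman filter for inverse problems*, SIAM J. Numer. Anal. 55 (2017).
17. S. Weissmann, *Gradient flow structure and convergence analysis of the ensemble Kalman inversion for nonlinear forward models*, Inverse Problems 38 (2022).
18. S. Wojtowytsch, *Stochastic gradient descent with noise of machine learning type. Part II: continuous time analysis*, J. Nonlinear Sci. 34 (2024).
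19. H. Yang and J.-L. Wu, *Polarized ensemble Kalman inversion: a derivative-free method for multimodal inverse problems with non-asymptotic analysis*, arXiv:2610.31907.
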